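# Heavy hitter estimation when each sample can be compared only a few times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the values of probability above $\gamma$ in an unknown distribution, given an oracle that tells whether two i.i.d. samples are equal. We ask what happens when no sample may appear in more than $\Delta$ queries. Without this limit, and with a constant relative gap around $\gamma$, one can detect, count or list these heavy hitters with $\tilde O(\gamma^{-2})$ queries. We show that all three tasks remain solvable with $\Delta=3$, but at very different costs. For fixed $\Delta\ge3$, the optimal number of queries is $(1/\gamma)^{(1+o(1))\log_2\log(1/\gamma)}$ for detection, $\exp\Theta(\gamma^{-1/3}\log^{2/3}(1/\gamma))$ for counting, and $\exp\Theta(1/\gamma)$ for listing. We also determine all three exponents up to constant factors whenever $3\le\Delta\le\gamma^{-\alpha}$ for a fixed $\alpha<1$. The lower bounds hold for arbitrary adaptive algorithms. With $\Delta=2$, listing is impossible.

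## I. INTRODUCTION

The frequent outcomes of a distribution can be found even if no outcome is ever shown. Sarmasarkar, Reddy and Karamchandani [1] did this with an oracle that only reports whether two samples are equal. Their estimator keeps bins of equal samples and compares each new sample with representatives of the bins. It makes few queries in total, but it leans heavily on individual samples. The first member of a bin of probability about $\gamma$ may be queried about $1/\gamma$ times before a second member arrives.

We ask whether this reuse is necessary, and what it costs to give it up. Suppose that each sample may take part in at most $\Delta$ queries. Such a limit is natural when a comparison consumes material, or when the samples are people who will answer only a few questions. It rules out clustering a general fixed population. In the model of [1], however, fresh samples are always available, so one may hope to replace a representative when it wears out.

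The obvious way of doing so fails. A bin of probability $p$ spends one query on each new sample and gains a member only with probability $p$. It therefore dies out unless $\Delta$ is at least of order $1/p$.

We show that three queries per sample nevertheless suffice, and we determine the price. Write
$$K=\frac1{\gamma\Delta},\qquad L=\log\frac1\gamma .$$
The answer depends on how much we want to know about the heavy hitters.

| Task | Logarithm of the optimal number of queries |
|---|---|
| Decide whether there is one | $\Theta(L\log L)$ |
| Count them | $\Theta\big((KL^2)^{1/3}\big)$ |
| Return one sample of each | $\Theta(K)$ |

Our algorithms join equal samples into large blocks, whose members pool their unused queries. Joining favours the most probable values, so these must be removed while the blocks grow. Our lower bounds show that the resulting costs cannot be avoided. In particular, listing is exponentially hard even when the distribution is known.

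### A. Related Work

Pairwise equality queries have been studied for clustering [2], mode estimation [3] and heavy hitters [1], with the total number of queries as the cost. Afshani et al. [4] introduced the largest number of comparisons per element as a cost measure, under the name *fragile complexity*. They treat order comparisons on a fixed input. Meir [5] analyses collision-based uniformity testers whose comparisons form a prescribed graph. We know of no earlier bounds for heavy hitter estimation with a limit on the queries per sample.

Several of our ingredients come from elsewhere. Merging equal pairs and discarding unequal ones is classical in the majority problem [6]. Duan and Raussendorf [7] grow quantum cluster states with unreliable gates by repeated doubling, until the states are large enough to sustain their own growth. Our blocks follow the same principle. The additional difficulty here is that a block has a hidden value, and doubling biases that value.

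Polynomial approximation and moment matching are standard tools for symmetric properties of distributions [8]–[10]. We use the construction of step-function approximations in [11], the Kotecký–Preiss method of summing over connected sets [12], and a classical argument from Markov's moment problem [13].

## II. PROBLEM FORMULATION

Let $X_1,X_2,\dots$ be i.i.d. samples from $\mathcal P=(p_1,\dots,p_k)$, where $p_1\ge\dots\ge p_k\ge0$. Given $\gamma\in(0,1/4]$, the *heavy hitters* are the values $1,\dots,m$ with $p_i>\gamma$. A query $(u,v)$ reveals whether $X_u=X_v$. This is the model QM2 of [1]. Algorithms may be adaptive and randomized. An algorithm has *load* $\Delta$ if no index ever appears in more than $\Delta$ queries. We consider three tasks.

- *Detection:* decide whether $m\ge1$.
- *Counting:* output $m$.
- *Listing:* output $m$ indices whose samples take the values $1,\dots,m$ in some order. This is the task of [1], with one index taken from each returned bin.

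Fix $\epsilon\in(0,1/2]$ and $\delta\in(0,1/10]$. Implied constants may depend on both, and logarithms are natural unless indicated. Call $\mathcal P$ *separated* if no $p_i$ lies in $((1-\epsilon)\gamma,(1+\epsilon)\gamma)$. Let $Q_{\rm det}$, $Q_{\rm count}$ and $Q_{\rm list}$ be the smallest query budgets with which an algorithm of load $\Delta$ solves the respective task with probability at least $1-\delta$ on every separated distribution. Our algorithms do not use $k$, and our lower bounds hold even if $k$ is given.

**Theorem 1.** *Fix $0<\alpha<1$. As $\gamma\to0$, uniformly over $3\le\Delta\le\gamma^{-\alpha}$,*
$$\log Q_{\rm det}=\Theta(L\log L),\qquad \log Q_{\rm count}=\Theta\big((KL^2)^{1/3}\big),\qquad \log Q_{\rm list}=\Theta(K).$$
*If also $\Delta=\gamma^{-o(1)}$, then $Q_{\rm det}=(1/\gamma)^{(1+o(1))\log_2L}$.*

Since $(1-\alpha)L\le\log K\le L$, this follows from Theorems 2–7. These are stated in Sections III–V, and all proofs are in Section VI.

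At any moment, a *block* is a connected component of the graph of positive answers. An unqueried sample is a block of size one. The members of a block share a value, so two blocks can be compared through any of their members. The *slots* of a block are the queries still available to its members. We put $D=\Delta-2$.

## III. DETECTING A HEAVY HITTER

### A. Algorithm

All our algorithms use *sources*, which are procedures that build a block from fresh samples. They also use a dummy value $*$ of known weight $p_*=\tau$. Dummy tokens equal each other and differ from all real samples. The algorithm answers queries involving them itself, but we charge these as ordinary queries.

Source $0$ returns a dummy token with probability $\tau/(1+\tau)$, and a fresh sample otherwise. An *attempt at level* $j\ge1$ calls source $j-1$ twice and compares the two blocks. If they are equal, it yields their union. Otherwise it discards both. Source $j$ makes attempts until one yields a block.

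By induction, source $j$ returns a block of size $2^j$ with $D2^j+2$ slots. Its value is $i\in\{1,\dots,k,*\}$ with probability proportional to $p_i^{2^j}$.

> **Algorithm 1 (detection).**
> 1. Set $\tau=\gamma$. Let $J$ be the least integer with $2^J\ge2\epsilon^{-1}\log(2/(\gamma\delta))$.
> 2. Call source $J$ once. Report a heavy hitter if and only if the returned block is real.

**Lemma 1.** *Algorithm 1 can be run with any load $\Delta\ge2$. It errs with probability at most $\delta/2$ on every separated distribution.*

### B. Query Complexity Analysis

**Theorem 2.** *For $\Delta\ge2$, we have $Q_{\rm det}\le(4/\gamma)^{\log_2L+O(1)}$.*

Each doubling multiplies the cost by about $1/\gamma$. For small loads, the next result shows that this is optimal, including the leading constant in the exponent.

**Theorem 3.** *For $\Delta\ge2$ and sufficiently large $K$,*
$$Q_{\rm det}\ge K^{\log_2\log K-\log_2\log\log K-O(1)}.$$

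The proof uses two distributions with many equal power sums. To tell them apart, an algorithm must either build a large block or connect many samples that take rare values. Both are expensive.

## IV. LISTING THE HEAVY HITTERS

### A. Algorithm

*High-level description.* A bin can sustain itself if the objects it absorbs are large blocks, since each match then brings many slots. We therefore run a binning procedure like that of [1] on the output of the sources. Each level has its own bins, which also remove their values from all higher levels. Very probable values are few and are removed early, while blocks are small. Values close to the threshold are removed last.

*Detailed description.* Let $\Delta\ge3$. The parameters are $\tau\in(0,1/2]$ and $r=2^J$, subject to
$$r\ge\frac{128}{D\tau},\qquad r\ge(\ell+3)^3,\qquad\text{where }\ell=\log_2(1/\tau).\tag{1}$$
For $0\le j\le J$ define
$$\tau_j=\tau\,2^{b_{J-j}},\qquad\text{where } b_h=4\big((3/2)^h-1\big).$$
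Thus $\tau_J=\tau$. Level $j$ is *active* if $\tau_j\le1$. Put $n_j=\lfloor2/\tau_j\rfloor$ at active levels and $n_j=0$ at the others. Let $N=\lceil C\tau^{-1}\log(1/(\tau\delta))\rceil$ for a large absolute constant $C$.

Each level has an ordered list of bins, initially empty. We extend an attempt at level $j$ by one step: the merged block is compared, in order, with the bins of level $j$. If a bin matches, it absorbs the block and the attempt yields nothing. One slot of the absorbed block is then put in the bin's *reserve*. These comparisons use only unreserved slots.

> **Algorithm 2 (building the bins).** For $j=1,\dots,J$, repeat the following trial until level $j$ has $n_j$ bins or $N$ consecutive trials have failed.
> 1. Call source $j$ to obtain a candidate $B$. If $B$ is a dummy block, the trial fails.
> 2. Call source $j$ another $N$ times, comparing each block with $B$. The candidate absorbs matching blocks as a bin would. If it runs out of unreserved slots, the trial fails.
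> 3. If at least $N\tau_j/4$ blocks matched, append $B$ to the bins of level $j$. Otherwise the trial fails.

To *probe* a bin, make attempts at its level until it has a reserved slot. Then spend that slot on a comparison with a fresh sample. For a bin of value $i$, the answers to successive probes are independent Bernoulli$(p_i)$ variables.

The algorithm aborts if a bin needs an unreserved slot and has none, so its load is always at most $\Delta$. We analyse an idealized run in which such a bin is queried anyway, and we then call the bin *overdrawn*. The two runs agree until this happens.

Let $F_j$ be the set of values of the bins at levels up to $j$. Different bins have different values. Once level $j$ is complete, calls to source $j$ in the idealized run are independent, and return the value $i$ with probability
$$\pi_j\,(p_i/\tau)^{2^j}\,\mathbf 1\{i\notin F_j\},\tag{2}$$
where $\pi_j$ is the probability of the dummy value.

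**Lemma 2.** *Under (1), the idealized run has the following properties.*

*(a) With probability at least $1-\delta/4$, no bin is ever overdrawn, however many calls and probes follow, and for every $j$,*
$$\{i\ne *:p_i\ge\tau_j\}\subseteq F_j\subseteq\{i\ne *:p_i\ge\tau/2\}.\tag{3}$$

*(b) If (3) holds at all levels below $j$, building level $j$ takes $e^{O(r)}$ queries in expectation.*

*(c) If (3) holds at all levels, then $\prod_{j=0}^J\pi_j\ge e^{-O(r)}$, and each later call or probe takes $e^{O(r)}$ queries in expectation.*

### B. Query Complexity Analysis

With $\tau=\gamma$, every heavy hitter receives a bin, and probes decide which bins to return.

**Theorem 4.** *For $\Delta\ge3$, we have $\log Q_{\rm list}=O(K+L^3)$.*

The lower bound applies to each distribution individually.

**Theorem 5.** *Suppose that an algorithm of load $\Delta$, which may know $\mathcal P$, lists the heavy hitters of $\mathcal P$ with probability at least $1-\delta$.*

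*(a) If $m\ge4$, then $\Delta\ge3$.*

*(b) If $3\le\Delta<j<m$, its expected number of queries is at least*
$$(1-3\delta)\,(p_j/p_m)^{(j-2)/(\Delta-2)}.$$

*Consequently, for $\Delta\ge3$ and sufficiently large $K$,*
$$\log Q_{\rm list}\ge\frac1{e(1+\epsilon)\gamma(\Delta-2)}-4.$$

*Remark.* Listing with polynomially many queries thus requires load $\Omega(1/(\gamma L))$. Load $O(L/\gamma)$ suffices, by comparing all pairs among $O(L/\gamma)$ samples and thresholding the empirical frequencies. So the heavy reuse of samples in [1] is necessary for efficiency, up to logarithmic factors.

## V. COUNTING THE HEAVY HITTERS

### A. Algorithm

Counting does not require a bin for every heavy hitter. At cost $e^{O(r)}$, Algorithm 2 removes all values of probability above $\tau\approx1/(\Delta r)$. We count the remaining heavy hitters with a polynomial that approximates a step function on $[0,\tau]$. Its degree is about $L\sqrt{\tau/\gamma}$, and equating this with $r$ gives $r^3\approx KL^2$.

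Let $3\le\Delta\le\gamma^{-\alpha}$. Let $r$ be the least power of two with $r^3\ge C_1KL^2$, where $C_1=C_1(\epsilon)$ is large, and set $\tau=128/(Dr)$. For small $\gamma$, condition (1) holds, $4\gamma\le\tau\le1/2$, and $r\le1/\gamma$.

**Lemma 3.** *For these parameters and sufficiently small $\gamma$, there is a polynomial $g(x)=\sum_{t=1}^rg_t(x/\tau)^t$ with $\sum_t|g_t|\le e^{O(r)}$ such that, for every separated $\mathcal P$,*
$$\sum_{i:\,p_i\le\tau}\big|g(p_i)-\mathbf 1\{p_i>\gamma\}\big|\le\frac14 .$$

Here and below, sums over $i$ exclude the dummy value unless stated otherwise.

> **Algorithm 3 (counting).**
> 1. Run Algorithm 2 with these parameters.
> 2. For $1\le t\le r$, compute an estimate $\hat\sigma_t$ of $\sigma_t=\sum_{i\notin F_J}(p_i/\tau)^t$, as described in Section VI-G.
> 3. Output the integer nearest to $|F_J|+\sum_tg_t\hat\sigma_t$.

### B. Query Complexity Analysis

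**Theorem 6.** *Fix $0<\alpha<1$. For $3\le\Delta\le\gamma^{-\alpha}$ and sufficiently small $\gamma$, we have $\log Q_{\rm count}=O((KL^2)^{1/3})$.*

**Theorem 7.** *For $\Delta\ge3$ and sufficiently large $K$,*
$$\log Q_{\rm count}\ge\tfrac1{40}(K\log^2K)^{1/3}-2 .$$

*Remark.* For counting and listing, the bounds match up to a constant factor in the exponent. We have not determined these constants.

## VI. PROOFS

### A. Proofs of Lemma 1 and Theorem 2

Every returned block has at least two slots, so the load is respected. Put $s=2^J$. If there is no heavy hitter, the final block is real with probability at most
$$\sum_i(p_i/\gamma)^s\le\gamma^{-1}(1-\epsilon)^{s-1}\le\gamma^{-1}e^{-\epsilon s/2}\le\delta/2 .$$
If there is one, the block is a dummy with probability at most $(1+\epsilon)^{-s}\le e^{-\epsilon s/2}\le\delta/2$. This proves Lemma 1.

Let $w=\max(p_1,\gamma)$ and $y_j=\sum_i(p_i/w)^{2^j}$, where the sum includes the dummy value. Then $1\le y_j\le2/\gamma$. An attempt at level $j+1$ succeeds with probability $y_{j+1}/y_j^2$. By Wald's identity, the expected cost $W_j$ of source $j$ satisfies
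$$W_{j+1}+1\le2(W_j+1)\,y_j^2/y_{j+1},\qquad W_0=0 .$$
The product telescopes, giving $W_J\le2^Jy_0^2y_1\cdots y_{J-1}\le(4/\gamma)^{J+1}$. Stopping after $(2/\delta)(4/\gamma)^{J+1}$ queries adds at most $\delta/2$ to the error. Since $J=\log_2L+O(1)$, Theorem 2 follows. ∎

### B. Proof of Theorem 3

We begin with two lemmas that also serve for the other lower bounds. A *history* consists of the algorithm's internal randomness and the answers so far. Two blocks are *adjacent* if a query between them has been answered negatively.

**Lemma 4.** *Given a history, an assignment $\chi$ of values to the blocks has probability proportional to $\prod_Bp_{\chi(B)}^{|B|}$ if adjacent blocks receive different values, and probability zero otherwise. A block $B$ has at most $D|B|+2\le\Delta|B|$ neighbours.*

*Proof.* Given the internal randomness, a history occurs exactly when the samples satisfy its equalities and inequalities. This gives the first claim. The members of $B$ start with $\Delta|B|$ slots, and connecting them uses at least $2(|B|-1)$. ∎

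Only finitely many blocks are relevant in each application. We will bound the probability of an event for one block, given the values of all the others. By the chain rule, such bounds multiply over distinct blocks.

Call $(\mathcal P,\mathcal P')$ an *$r$-matched pair* if the following hold.

- Both distributions have $n\ge2\Delta r$ *common* values, each of probability $a$.
- The probabilities of the other, *hidden*, values have the same power sums of degrees $1,\dots,r$ in the two distributions.
- The hidden values have total probability $\mu\le1/2$.

Let $M$ be an upper bound on the hidden probabilities of $\mathcal P$.

**Lemma 5.** *Suppose that an algorithm of load $\Delta$ distinguishes an $r$-matched pair with at most $Q$ queries and error at most $\delta$ under each distribution. Let $1\le s\le r$ and $0<\theta\le1$ satisfy*
$$4\mu\Delta\,(M/a)^{x-1}\le(\theta/e)^x\qquad(x=1,\dots,s).\tag{4}$$
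*Then*
$$1-2\delta\le Q\theta^r+\mathbb P_{\mathcal P}(\text{a block of size greater than }s\text{ is formed}).$$
*If $s=r$, the last term may be omitted.*

*Proof.* Consider the graph of all queries, positive and negative, restricted to the samples with hidden values. Let $\mathcal E$ be the event that it eventually has a component with more than $r$ samples.

*Step 1: the distributions agree outside $\mathcal E$.* Fix a complete history. For each queried sample, also specify either its common value or the fact that its value is hidden. Consider a consistent specification outside $\mathcal E$. Its probability is a power of $a$ times one factor for each hidden component.

In such a factor, write each constraint $\mathbf 1\{X_u\ne X_v\}$ as $1-\mathbf 1\{X_u=X_v\}$ and expand. The result is an integer combination of products of hidden power sums, each of degree at most the size of the component. It is therefore the same under $\mathcal P$ and $\mathcal P'$. Hence $\mathbb P_{\mathcal P}(A\setminus\mathcal E)=\mathbb P_{\mathcal P'}(A\setminus\mathcal E)$ for the event $A$ that the algorithm answers "$\mathcal P$". It follows that $\mathbb P_{\mathcal P}(\mathcal E)\ge1-2\delta$.

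*Step 2: a sum over connected sets.* Let $G$ be a finite graph on blocks in which each $B$ has degree at most $\Delta|B|$. Put $z_B=e^{-|B|}/\Delta$. Let $f_G(B)$ be the sum of $\prod_{B'\in\mathcal W}z_{B'}$ over connected vertex sets $\mathcal W$ containing $B$. We claim that $f_G(B)\le1/\Delta$.

Removing $B$ from $\mathcal W$ leaves disjoint connected sets, each containing a neighbour of $B$. Induction on the number of vertices therefore gives
$$f_G(B)\le z_B\prod_{B'\sim B}\big(1+f_{G-B}(B')\big)\le z_B(1+1/\Delta)^{\Delta|B|}\le1/\Delta .$$

*Step 3: each query is unlikely to cause $\mathcal E$.* Work under $\mathcal P$. Condition on the history before a query $(u,v)$. A block $B$ of size at most $s$ has at most $n/2$ neighbours. By Lemma 4, given all other blocks, its value is hidden with probability at most
$$\frac{\mu M^{|B|-1}}{(n/2)a^{|B|}}\le4\mu(M/a)^{|B|-1}\le\theta^{|B|}z_B ,$$
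where we used $na=1-\mu\ge1/2$ and (4).

Form $G$ on the current blocks of size at most $s$, using the earlier queries and $(u,v)$ as edges. Suppose that this query creates the first hidden component of more than $r$ samples, and that all current hidden blocks have size at most $s$. That component is a connected set of $G$ containing the block of $u$. By a union bound and Step 2, this has conditional probability at most $\theta^r$.

Summing over the queries proves the inequality. If $s=r$, all hidden blocks automatically have size at most $s$ before $\mathcal E$ occurs, so the last term is not needed. ∎

*The two distributions.* Let $r=\lfloor\frac1{18}\log_2K\rfloor$. For polynomials $f$ of degree at most $r$, Newton's interpolation formula gives
$$f(8r)=\sum_{i=0}^r\binom{8r}i\sum_{j=0}^i(-1)^{i-j}\binom ijf(j)=\sum_{j=0}^rw_jf(j).$$
The $w_j$ are integers with $\sum_j|w_j|\le2^{9r}\le\sqrt K$.

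For $1\le j\le r$, create $|w_j|$ hidden values of probability $j\gamma/(4r)$. Give them to $\mathcal P$ if $w_j>0$ and to $\mathcal P'$ otherwise. Give $\mathcal P'$ one more hidden value, of probability $2\gamma$. Taking $f(x)=x^t$ shows that the power sums of degrees $1,\dots,r$ agree. We may take $M=\gamma/4$, and $4\mu\Delta\le K^{-1/2}$.

Add $n=\lceil2/\gamma\rceil\ge2\Delta r$ common values of probability $a=(1-\mu)/n\in[\gamma/4,\gamma/2]$. Both distributions are separated, and only $\mathcal P'$ has a heavy hitter.

Let $J$ be the largest integer with $2^{J+1}(J+1)\le r$. Put $s=2^J$ and $\theta=eK^{-1/(2s)}$. Since $2s\le r\le\log K$ and $M\le a$, we have $\theta\le1$ and (4) holds. Moreover,
$$\theta^r=e^rK^{-r/(2s)}\le K^{-J}.$$

*The cost of a large block.* Consider an algorithm with at most $Q$ queries, run under $\mathcal P$. Let $R_0\le2Q$ be the number of queried samples. For $1\le j\le J$, let $R_j$ count the queries that merge two blocks of size less than $2^j$ into one of size at least $2^j$.

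Call a query *$j$-critical* if it compares distinct blocks, at least one of which has size in $[2^{j-1},2^j)$. Every query counted by $R_j$ is $j$-critical. All probabilities in $\mathcal P$ are at most $a$, and a block in this size range has at most $n/2$ neighbours. By Lemma 4, a $j$-critical query is therefore positive with conditional probability at most $2/n\le\gamma$.

Among the blocks of queried samples that ever have size in $[2^{j-1},2^j)$, the inclusion-maximal ones are disjoint. Each contains a merge counted by $R_{j-1}$, or a queried sample if $j=1$. The members of each take part in at most $\Delta2^j$ queries. Hence there are at most $\Delta2^jR_{j-1}$ queries that are $j$-critical, and
$$\mathbb E R_j\le(2^j/K)\,\mathbb ER_{j-1}.$$

A block larger than $s$ requires $R_J\ge1$. Lemma 5 now gives
$$1-2\delta\le QK^{-J}\big(1+2^{1+J(J+1)/2}\big).$$
Finally, $J=\log_2\log K-\log_2\log\log K+O(1)$, so the factor in parentheses is $K^{o(1)}$. ∎

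### C. Proof of Lemma 2

The definition of $b_h$ gives
$$\tau_j\ge4^{J-j}\tau,\qquad 2^jb_{J-j}\le4r(3/4)^{J-j}.\tag{5}$$
If level $j$ is active, then $(3/2)^{J-j}\le1+\ell/4$, so $2^{J-j}\le(\ell+3)^2$. By (1), $2^j\ge\ell+3$. Thus level $0$ is inactive, and at every active level
$$2^{-2^j}\le\tau/8.\tag{6}$$

*Step 1: blocks have enough slots.* Put $c_0=\Delta$ and $c_j=2c_{j-1}-2-n_j$. A block merged at level $j$ meets at most $n_j$ bins or candidates of that level. So it has at least $c_j$ slots when it is returned or absorbed. By (5) and (1),
$$\frac{c_j-2}{2^j}=D-\sum_{h=1}^j\frac{n_h}{2^h}\ge D-\frac4{\tau r}\ge\frac D2 .$$
Also $D2^j\tau_j\ge Dr\tau\ge128$. Hence $c_j\ge2+64/\tau_j$.

*Step 2: good candidates sustain themselves.* Fix an active level $j$ and write $s=2^j$. During a trial, let $q$ be the law of the value returned by source $j$. It is proportional to $p_i^s$ on the values that do not yet have a bin, including the dummy. Call a candidate of value $i$ *good* if $q_i\ge\tau_j/8$.

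The blocks compared with a candidate have independent values with law $q$. This remains true after it becomes a bin, because later bins are placed behind it.

Let $Y$ be the number of unreserved slots of a good candidate. Each comparison uses one slot, and each match adds at least $64/\tau_j$. With $\lambda=\tau_j/32$, one comparison multiplies $e^{-\lambda Y}$ by a factor whose conditional mean is at most
$$e^\lambda\big(1-q_i(1-e^{-2})\big)\le e^{\lambda-q_i/2}\le1 .$$
By the maximal inequality for nonnegative supermartingales, the probability that $Y$ ever reaches zero from $Y_0$ is at most $e^{-\lambda Y_0}$.

At the start of the trial, $Y_0\ge64/\tau_j$, and this bound is at most $e^{-2}$. After a successful trial, $Y\ge16N-N$. A good candidate that has been accepted is therefore later overdrawn with probability at most $e^{-N\tau/24}$.

*Step 3: the right candidates are accepted.* By the Chernoff bound, a candidate that is not good is accepted with probability at most $e^{-N\tau/24}$.

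Suppose that some real value of probability at least $\tau_j$ has no bin, and let $i$ be the most probable such value. Then
$$q_i\ge\frac{p_i^s}{p_i^{s-1}+\tau^s}\ge\frac{p_i}2\ge\frac{\tau_j}2 .$$
By Step 2 and the Chernoff bound, the next trial succeeds with probability at least
$$\frac{\tau_j}2\big(1-e^{-2}-e^{-N\tau_j/16}\big)\ge\frac{\tau_j}4 .$$
So the next $N$ trials all fail with probability at most $e^{-N\tau/4}$.

By (5), $\sum_jn_j\le3/\tau$, so there are at most $3N/\tau$ trials. A union bound shows that, except with probability $(9N/\tau)e^{-N\tau/24}\le\delta/4$, all of the following hold.

- Every accepted candidate is good.
- No bin is ever overdrawn.
- No level $j$ ends through $N$ failures while a real value of probability at least $\tau_j$ has no bin.

Assume these statements. By (6), an accepted value $i$ has $q_i\ge2^{-s}$. For any other value $i'$ then without a bin, $(p_i/p_{i'})^s=q_i/q_{i'}\ge2^{-s}$, so $p_i\ge p_{i'}/2$. Taking $i'=*$ gives the second inclusion in (3).

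Suppose that a real value of probability at least $\tau_j$ had no bin after level $j$. That level would have $n_j$ bins, each of probability at least $\tau_j/2$. The total probability would be at least $(n_j+2)\tau_j/2>1$, which is impossible. At inactive levels, (3) is trivial. This proves (a).

*Step 4: cost.* If (3) holds at level $j$, then $\sum_{i\notin F_j}p_i^s\le\tau_j^{s-1}$, where again $s=2^j$. Hence
$$\pi_j\ge\frac{\tau^s}{\tau^s+\tau_j^{s-1}}\ge\frac\tau2\,2^{-sb_{J-j}}.$$
By (5), the product of these lower bounds over all levels is at least $2^{-(J+1)(\ell+1)-16r}$. By (1), this is $e^{-O(r)}$.

An attempt at level $j$ yields a block whenever both calls return dummies. So the expected cost $W_j$ of source $j$, both during and after the construction of that level, satisfies
$$W_j\le(2W_{j-1}+1+n_j)/\pi_{j-1}^2 .$$
Thus $W_j\le(3/\tau)2^j\prod_{h<j}\pi_h^{-2}=e^{O(r)}$. Building a level takes at most $3N(N+1)/\tau=e^{O(r)}$ calls, which proves (b).

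Finally, consider a bin of value $i$ at level $j$. By (2) and (3), an attempt at that level adds a slot to its reserve with probability
$$\pi_{j-1}^2(p_i/\tau)^{2^j}\ge\pi_{j-1}^22^{-r}=e^{-O(r)}.$$
This bounds the cost of a probe and completes (c). ∎

### D. Proof of Theorem 4

Run Algorithm 2 with $\tau=\gamma$ and the least power of two $r$ satisfying (1). Since $D\ge\Delta/3$, we have $r=O(K+L^3)$. On the event in Lemma 2(a), there are at most $2/\gamma$ bins, and each heavy hitter has exactly one.

Probe each bin $O(\epsilon^{-2}\gamma^{-1}\log(1/(\gamma\delta)))$ times. Return one member of each bin whose empirical frequency exceeds $\gamma$. By separation and the Chernoff bound, all bins are classified correctly except with probability $\delta/4$.

By Lemma 2(b),(c) and Markov's inequality, stopping after a suitable $e^{O(r)}$ queries adds at most $\delta/4$ to the error. ∎

### E. Proof of Theorem 5

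We treat both parts together. For (a), suppose that $\Delta=2$ and $m\ge4$, and take $j=3$. This also covers load one. Call a block *small* if $D|B|+2<j$. By Lemma 4, whatever values the neighbours of a small block take, they avoid some value in $\{1,\dots,j\}$.

Let $\mathcal E$ be the event that at some time a block of value $m$ is not small. We first show that
$$\mathbb P(\mathcal E)\ge1-3\delta.\tag{7}$$

Fix a complete history, and hence the output. Consider an assignment for which the output is correct and the returned sample of value $m$ lies in a small block. Change the value of that block to the least value in $\{1,\dots,j\}$ not taken by its neighbours. By Lemma 4, the new assignment is at least as probable as the old one. It makes the output wrong, since exactly two returned samples now share a value.

Each new assignment has at most two preimages, because the changed block contains one of those two samples. Summing over histories gives
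$$\mathbb P(\text{output correct and }\mathcal E\text{ fails})\le2\,\mathbb P(\text{output wrong})\le2\delta,$$
which proves (7). When $\Delta=2$, every block is small and $\mathcal E$ is impossible. This contradiction proves (a).

For (b), put $\rho=p_j/p_m\ge1$. Given all other blocks, a small block $B$ has value $m$ with probability at most $\rho^{-|B|}$. Single samples are small because $\Delta<j$. So $\mathcal E$ requires a query between two distinct small blocks, both of value $m$, whose sizes sum to at least $(j-2)/D$.

Each query has this property with conditional probability at most $\rho^{-(j-2)/D}$. If $Q$ is the number of queries, then $\mathbb P(\mathcal E)\le\rho^{-(j-2)/D}\,\mathbb EQ$. Together with (7), this proves (b).

For the last claim, take $p_m=(1+\epsilon)\gamma$ and $j=m-1=\lfloor(1-p_m)/(ep_m)\rfloor$. Divide the remaining probability equally among $1,\dots,j$. This distribution is separated, $\rho\ge e$, and $j>\Delta$ for large $K$. Now apply (b). ∎

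### F. Proof of Lemma 3

We use two classical facts [14].

- *Jackson's theorem.* A $\Lambda$-Lipschitz function on $[-1,1]$ is uniformly within $6\Lambda/d$ of a polynomial of degree at most $d$.
- *The Markov inequality for polynomials.* A polynomial $f$ of degree at most $d$ satisfies $\max|f'|\le(2d^2/w)\max|f|$ on an interval of length $w$.

Put $y_\pm=\sqrt{(1\pm\epsilon)\gamma/\tau}$, so that $y_+-y_-\ge\epsilon\sqrt{\gamma/\tau}$. Consider the even function equal to $1/4$ for $|y|\le y_-$, equal to $3/4$ for $|y|\ge y_+$, and linear in between. Jackson's theorem and symmetrization give an even polynomial $h$ of degree $O(\sqrt{\tau/\gamma})$ within $1/8$ of it on $[-1,1]$.

As in [11], compose $h$ with the polynomial $A(u)=\mathbb P(\mathrm{Bin}(d,u)>d/2)$, where $d=\lceil128L\rceil$. Then $\tilde g(x)=A(h(\sqrt{x/\tau}))$ is a polynomial in $x$ of degree $O(L\sqrt{\tau/\gamma})=O(L\sqrt{K/r})$. This is at most $r$ when $C_1$ is large.

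On $[0,\tau]$, the polynomial $\tilde g$ takes values in $[0,1]$. By Hoeffding's inequality, it is within $\gamma^4$ of $\mathbf 1\{x>\gamma\}$ there, except on $((1-\epsilon)\gamma,(1+\epsilon)\gamma)$.

Set $g=\tilde g-\tilde g(0)$. On $[0,(1-\epsilon)\gamma]$, the Markov inequality gives $|g'|\le4r^2\gamma^3\le4\gamma$. So the values below the threshold contribute total error at most $4\gamma\sum_ip_i\le4\gamma$. There are at most $1/\gamma$ values above the threshold, and they contribute at most $2\gamma^3$. The sum is at most $1/4$ for small $\gamma$.

Finally, expand $g$ in the Chebyshev polynomials $T_t(2x/\tau-1)$, $0\le t\le r$. Since $|g|\le1$ on $[0,\tau]$, each coefficient has absolute value at most $2$. The absolute values of the coefficients of $T_t(2y-1)$ sum to $T_t(3)\le6^t$. Hence $\sum_t|g_t|\le e^{O(r)}$. ∎

### G. Proof of Theorem 6

Work in the idealized run and assume (3). Every value in $F_J$ has probability at least $\tau/2>\gamma$, and every other real value has probability below $\tau$. By Lemma 3,
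$$\Big||F_J|+\sum_{t=1}^rg_t\sigma_t-m\Big|\le\frac14 .$$
It suffices to estimate every $\sigma_t$ within $e^{-C_2r}$, for a large constant $C_2$.

Write $t=\sum_{h\in I}2^h$ in binary, and let $j=\max I$. Call source $h$ once for each $h\in I$ and compare consecutive blocks. This needs at most two slots per block. Let $u_t$ be the probability that all these blocks are real and equal. Let $v_t$ be the probability that all are dummies. By (2), and since the sets $F_h$ are nested,
$$v_t=\prod_{h\in I}\pi_h\ge e^{-O(r)},\qquad u_t=v_t\sum_{i\notin F_j}(p_i/\tau)^t .$$
Therefore
$$\sigma_t=\frac{u_t}{v_t}-\sum_{i\in F_J\setminus F_j}(p_i/\tau)^t .\tag{8}$$

Estimate $u_t$ and $v_t$ by repeating this experiment. The last sum in (8) ranges over the bins above level $j$. Estimate their probabilities by probes, and clip the estimates to $[0,\tau_j]$, which contains the true values by (3). Substituting these estimates in (8) defines $\hat\sigma_t$.

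Since $t<2^{j+1}$, (5) gives $(\tau_j/\tau)^t\le2^{8r}$. So $x\mapsto(x/\tau)^t$ is $(r/\tau)2^{8r}$-Lipschitz on $[0,\tau_j]$. There are at most $2/\tau=e^{O(r)}$ bins, and $v_t\ge e^{-O(r)}$. Hence, for a large constant $C_3$, errors of at most $e^{-C_3r}$ in all the estimated probabilities give the required accuracy.

By Hoeffding's inequality, $e^{O(r)}$ experiments and probes achieve this except with probability $\delta/4$. Lemma 2 and truncation, as in Section VI-D, give total error at most $\delta$ with $e^{O(r)}$ queries. ∎

### H. Proof of Theorem 7

Put
$$r=\Big\lfloor\tfrac1{40}(K\log^2K)^{1/3}\Big\rfloor,\qquad M=\frac1{200\Delta r},\qquad I=[2\gamma,M].$$
For large $K$, we have $M\ge4\gamma$ and $r\ge K^{1/4}\ge3$. We write $\|\cdot\|$ for the total variation norm of a signed measure.

*Step 1: matching with real weights.* Map $I$ affinely onto $[-1,1]$. The point $\gamma/2$ goes to $-(1+y)$, where
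$$y=\frac{3\gamma}{M-2\gamma}\le\frac{6\gamma}M=\frac{1200r}K .$$
Lagrange interpolation at the $r+1$ extremal points of $T_r$ gives a signed measure $\nu$ on $r+1$ points of $I$ such that
$$\int x^t\,d\nu=(\gamma/2)^t\qquad(0\le t\le r).\tag{9}$$
Since $\gamma/2$ lies outside $I$, the weights alternate in sign, as do the values $\pm1$ of $T_r$ at the nodes. Therefore
$$\|\nu\|=T_r(1+y)\le e^{r\sqrt{2y}}\le\exp\sqrt{2400r^3/K}\le K^{1/4}\le r .$$

*Step 2: making the weights integers.* Let $G(x)=\nu((-\infty,x])$. Consider the measurable functions $\phi:I\to[0,1]$ whose moments of orders $0,\dots,r-1$ equal those of $G-\lfloor G\rfloor$. This set is nonempty and weak-* compact, so some $\phi$ in it maximizes the moment of order $r$.

The vector of moments of orders $0,\dots,r$ of this $\phi$ lies on the boundary of the convex set of moment vectors of all functions $I\to[0,1]$. A supporting hyperplane gives a nonzero polynomial $u$ of degree at most $r$ for which $\phi$ maximizes $\int_Iu\phi$ among all such functions. Hence $\phi=\mathbf 1\{u>0\}$ almost everywhere. Take its right-continuous version that vanishes outside $[2\gamma,M)$. It has at most $r+2$ jumps.

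Now $\tilde G=\lfloor G\rfloor+\phi$ is the distribution function of a signed measure $\tilde\nu$ on $I$ with integer weights and total mass one. Taking the floor increases the size of each of the $r+1$ jumps of $G$ by at most one. Thus
$$\|\tilde\nu\|\le\|\nu\|+(r+1)+(r+2)\le4r .$$
For $1\le t\le r$, integration by parts gives
$$\int x^t\,d\nu=M^t-t\int_Ix^{t-1}G(x)\,dx,$$
and likewise for $\tilde\nu$ and $\tilde G$. The right-hand sides agree by the choice of $\phi$. So $\tilde\nu$ also satisfies (9).

*Step 3: the two distributions.* Let the hidden probabilities of $\mathcal P$ be the points of positive weight in $\tilde\nu$, repeated according to their weights. Let those of $\mathcal P'$ be the points of negative weight, repeated likewise, together with one copy of $\gamma/2$. By (9), their power sums agree through degree $r$. Their total is $\mu\le4rM=1/(50\Delta)$.

Add $n=2\Delta r$ common values of probability $a=(1-\mu)/n\ge50M$. This gives an $r$-matched pair of separated distributions. Since $\tilde\nu$ has total mass one, $\mathcal P$ has exactly one more heavy hitter than $\mathcal P'$.

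We have $4\mu\Delta\le e^{-2}$ and $M/a\le e^{-2}$, so (4) holds with $s=r$ and $\theta=1/e$. Lemma 5 gives $Q_{\rm count}\ge(1-2\delta)e^r$, which proves the theorem. ∎

## REFERENCES

[1] S. Sarmasarkar, K. S. Reddy and N. Karamchandani, "Query complexity of heavy hitter estimation," arXiv:2005.14425, 2020.

[2] A. Mazumdar and B. Saha, "Clustering with noisy queries," *NeurIPS*, 2017.

[3] D. Shah, T. Choudhury, N. Karamchandani and A. Gopalan, "Sequential mode estimation with oracle queries," *AAAI*, 2020.

[4] P. Afshani, R. Fagerberg, D. Hammer, R. Jacob, I. Kostitsyna, U. Meyer, M. Penschuck and N. Sitchinava, "Fragile complexity of comparison-based algorithms," *ESA*, 2019. arXiv:1901.02857.

[5] U. Meir, "Comparison graphs: a unified method for uniformity testing," *ITCS*, 2021. arXiv:2012.01882.

[6] M. Saks and M. Werman, "On computing majority by comparisons," *Combinatorica*, vol. 11, 1991.

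[7] L.-M. Duan and R. Raussendorf, "Efficient quantum computation with probabilistic quantum gates," *Phys. Rev. Lett.*, vol. 95, 2005. arXiv:quant-ph/0502120.

[8] S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith, "Strong lower bounds for approximating distribution support size and the distinct elements problem," *SIAM J. Comput.*, vol. 39, 2009.

[9] P. Valiant, "Testing symmetric properties of distributions," *SIAM J. Comput.*, vol. 40, 2011.

[10] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, vol. 47, 2019.

[11] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio and E. Viola, "Bounded independence fools halfspaces," *SIAM J. Comput.*, vol. 39, 2010.

[12] R. Kotecký and D. Preiss, "Cluster expansion for abstract polymer models," *Comm. Math. Phys.*, vol. 103, 1986.

[13] M. G. Krein and A. A. Nudel'man, *The Markov Moment Problem and Extremal Problems*. AMS, 1977.

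[14] T. J. Rivlin, *An Introduction to the Approximation of Functions*. Dover, 1981.
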